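# Exactly how good is Good-Turing for Markov samples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The missing stationary mass of $n$ Markov samples is the stationary probability of the symbols that were not seen. For rank-2 chains with spectral gap $\beta$, Chandra, Thangaraj and Rajaraman placed its minimax squared-error risk between the orders $1/(n\beta)$ and $1/(n\beta^5)$. Later work found the order of the risk in terms of the mixing time. We determine the risk together with its leading constant. Over rank-2 chains with gap at least $\beta$, it is asymptotic to $K_2(\beta)/n$, where $K_2(\beta)=1/(2\beta)+O(1)$ is an explicit finite-dimensional maximum, and the unmodified Good-Turing estimator attains it. Over reversible chains of arbitrary rank with absolute gap at least $\beta$, it is asymptotic to
$$\frac1{n\beta}\max_{0\le m\le1}\big[(2-\beta)m(1-m)-m\ln m\big],$$
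and the windowed Good-Turing estimator attains it. The alphabet size is unrestricted, and $\beta$ may tend to zero with $n$.

## 1 Introduction

The missing mass of a sample is the total probability of the symbols it does not contain. The Good-Turing (GT) estimator [1] estimates it by the fraction of samples whose symbol occurs only once. For i.i.d. samples, the minimax squared-error risk has order $1/n$ [2], and the worst-case risk of GT is asymptotic to $0.6080\ldots/n$ [3]. Yi and You [4] recently proved that no estimator has a smaller constant.

For Markov samples, Chandra, Thangaraj and Rajaraman [5] considered rank-2 transition probability matrices (t.p.ms) with spectral gap $\beta$. They proved a lower bound of order $1/(n\beta)$ and, for $\beta\gtrsim(\ln n/n)^{1/3}$, an upper bound of order $1/(n\beta^5)$. Sticky chains were studied in [6]. Pananjady, Muthukumar and Thangaraj [7] introduced a windowed GT estimator with risk $O((T/n)\ln(n/T))$ for chains with mixing time $T$. Skorski [8] obtained the optimal order $T/n$ with a block estimator.

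These results leave the leading constant open. The mixing-time bounds also give no uniform guarantee over chains with a given spectral gap, whose mixing times are unbounded as the alphabet grows. We address both points. To our knowledge, these are the first exact minimax constants for the missing mass of Markov samples.

## 2 Missing stationary mass and minimax risk

Let $X_1,\ldots,X_n$ be a stationary Markov chain with t.p.m. $P$ and stationary distribution $\pi$ on an unknown finite alphabet $\mathcal X$. Write $X_J=\{X_j:j\in J\}$ for $J\subseteq[n]$, $I(\cdot)$ for an indicator, and $\delta_x$ for a point mass. The set of missing symbols and its stationary mass are
$$U=\mathcal X\setminus X_{[n]},\qquad M_0=\pi(U).$$
For a class $\mathcal P$ of chains, put
$$R_n(\widehat M,\mathcal P)=\sup_{P\in\mathcal P}E(\widehat M-M_0)^2,\qquad R_n^*(\mathcal P)=\inf_{\widehat M}R_n(\widehat M,\mathcal P).$$

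For an integer $w\ge1$, let $W_i=\{j\in[n]:|j-i|<w\}$ and $U_i=\mathcal X\setminus X_{[n]\setminus W_i}$. The windowed GT estimator of [7] is
$$\widehat M^{(w)}=\frac1n\sum_{i=1}^nI(X_i\in U_i),$$
and $\widehat M^{\rm GT}=\widehat M^{(1)}$.

For $\beta\in[0,1]$, define a concave function on $[0,1]$ and its maximum by
$$\Phi_\beta(m)=(2-\beta)m(1-m)-m\ln m,\qquad \kappa(\beta)=\max_m\Phi_\beta(m).$$
The function $\kappa$ decreases from $\kappa(0)=0.8543\ldots$ to the i.i.d. constant $\kappa(1)=0.6080\ldots$.

Our first result finds $R_n^*$ up to a factor $1+o(1)$ for rank-2 chains. Our second does the same for reversible chains of every rank.

## 3 Main Results

### 3.1 Rank-2 Markov chains

A t.p.m. of rank at most 2 has eigenvalues $1,\lambda_2,0,\ldots,0$, and its spectral gap is $1-\lambda_2=2-\operatorname{tr}P$. Following [5], let $\mathcal P_{2,\beta}$ be the class of diagonalizable such t.p.ms with gap $\beta$. Diagonalizability is automatic when $\beta\in(0,2]$ and $\beta\ne1$. Let $\mathcal P_{2,\ge\beta}=\bigcup_{\gamma\ge\beta}\mathcal P_{2,\gamma}$. These chains need not be reversible.

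Let $Q$ be a t.p.m. on $\{0,1\}$ with gap $\gamma=Q_{01}+Q_{10}>0$ and stationary distribution $(p_0,p_1)$. Give each pair $c=ab\in\{0,1\}^2$ the probability $\alpha_{ab}=p_aQ_{ab}$. For $h=(h_c)\in[0,1]^4$, put $h_{a\cdot}=\sum_bQ_{ab}h_{ab}$, $h_{\cdot b}=\sum_aQ_{ba}h_{ab}$, and
$$\chi=p_0p_1(h_{1\cdot}-h_{0\cdot})(h_{\cdot1}-h_{\cdot0}),\qquad \sigma^2(Q,h)=\operatorname{Var}_\alpha(h)+2\chi/\gamma .$$
Define
$$K_2(\beta)=\max_{Q:\,\gamma\ge\beta}\ \max_{h\in[0,1]^4}\Big[\sigma^2(Q,h)+\sum_c\alpha_c\Phi_1(h_c)\Big].\tag{1}$$
This function is continuous on $(0,2]$, and
$$\max\Big\{\kappa(1),\frac1{2\beta}-\frac14\Big\}\le K_2(\beta)\le\frac1{2\beta}+\kappa(1).\tag{2}$$
For the left inequality, take $h$ constant, or take $h_{ab}=a$ and $Q_{01}=Q_{10}=\beta/2$. For the right one, use $\chi\le1/4$ and the concavity of $-m\ln m$.

**Theorem 1.** *Let $\beta\in(0,2]$, possibly depending on $n$.*

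1. *For every $n$,*
$$R_n(\widehat M^{\rm GT},\mathcal P_{2,\ge\beta})\le\frac1n\Big(\frac1{\sqrt{2\beta}}+8\Big)^2 .$$
2. *If $n\beta\to\infty$, then*
$$R_n^*(\mathcal P_{2,\ge\beta})\sim R_n(\widehat M^{\rm GT},\mathcal P_{2,\ge\beta})\sim\frac{K_2(\beta)}n .$$
3. *If $n\beta\to\infty$ and $\beta\to0$, then*
$$R_n^*(\mathcal P_{2,\beta})\sim R_n(\widehat M^{\rm GT},\mathcal P_{2,\beta})\sim\frac1{2n\beta}.$$

The proof conditions on a hidden two-state chain, which makes the samples independent. In (1), the term $\sigma^2$ comes from the fluctuations of the hidden chain, and the other term is the error that remains after conditioning.

### 3.2 Reversible Markov chains

For $\beta\in(0,1]$, let $\mathcal P^{\rm rev}_\beta$ consist of all irreducible reversible chains whose eigenvalues other than 1 have modulus at most $1-\beta$. For $\beta<1$, this class contains sticky chains on which GT is inconsistent [6, 7], so we use a window.

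**Theorem 2.** *There are universal constants $C,\varepsilon_0>0$ such that the following hold.*

1. *If $n\ge2$, $w\ge4\ln n/\beta$ and $\varepsilon:=\big((w\beta)^5/(n\beta)\big)^{1/9}\le\varepsilon_0$, then*
$$R_n(\widehat M^{(w)},\mathcal P^{\rm rev}_\beta)\le\frac{\kappa(\beta)+C\varepsilon}{n\beta}.$$
2. *If $n\beta\to\infty$, then $R_n^*(\mathcal P^{\rm rev}_\beta)\ge(\kappa(\beta)-o(1))/(n\beta)$.*

*In particular, if $n\beta/\ln^5n\to\infty$, then*
$$R_n^*(\mathcal P^{\rm rev}_\beta)\sim\frac{\kappa(\beta)}{n\beta}.$$

The single choice $w=\lceil\ln^2n\rceil$ therefore attains the minimax constant for every fixed $\beta$. At $\beta=1$, the theorem recovers the i.i.d. constant of [4].

For the upper bound, we express the risk through the Green kernel of the chain. The main difficulty is that different symbols can be visited together, and such pairs contribute at the leading order. Lemmas 8 and 9 show that their total effect cannot exceed that of a worst-case sticky chain.

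Both lower bounds use random populations of symbols. This approach builds on Zhang's efficiency theory for sums of random variables in Poisson mixtures [9], and on its transfer to fixed-size i.i.d. samples in [4]. Here we also perturb the holding times or the hidden chain.

## 4 Conclusion and Future Directions

GT is minimax to first order for rank-2 chains with gap at least $\beta$. Its windowed version has the same property for reversible chains of any rank.

Three questions remain open. If the gap of a rank-2 chain is known to *equal* a fixed $\beta$, we prove that $K_2(\beta)$ bounds the constant from above, but not that it is optimal. We do not know whether Theorem 2 extends to nonreversible chains. Finally, its upper bound may hold under the weaker condition $n\beta\to\infty$.

## 5 Proof of Theorem 1, Upper bounds

The rows of $P$ lie on a segment, so $P_{xy}=v_0(x)q_0(y)+v_1(x)q_1(y)$ for distributions $q_0,q_1$ and convex weights $v_b(x)$. Put $Q_{ab}=\sum_xq_a(x)v_b(x)$. Since $\operatorname{tr}Q=\operatorname{tr}P$, the two matrices have the same gap $\gamma$.

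Generate the samples by drawing $Z_1\sim(p_0,p_1)$, then $X_i\sim q_{Z_i}$ and $Z_{i+1}\sim v_\cdot(X_i)$ in turn. Then $Z$ is a stationary chain with t.p.m. $Q$. Put $C_i=Z_iZ_{i+1}\in\{0,1\}^2$. Given $Z$, the $X_i$ are independent with laws $\mu_i=q_{C_i}$, where $q_{ab}(x)=q_a(x)v_b(x)/Q_{ab}$. If $Q_{ab}=0$, choose the distribution $q_{ab}$ arbitrarily. We have $\pi=\sum_c\alpha_cq_c$.

Let $\hat\alpha_c$ be the fraction of $i\le n$ with $C_i=c$, and put $e_c=\hat\alpha_c-\alpha_c$. Since $\operatorname{Cov}(h_{C_1},h_{C_{1+k}})=(1-\gamma)^{k-1}\chi$ for $k\ge1$,
$$nE\Big(\sum_ce_ch_c\Big)^2=\operatorname{Var}_\alpha(h)+2\chi s_n,\qquad s_n=\frac1\gamma-\frac{1-(1-\gamma)^n}{n\gamma^2}\in[0,1/\gamma].\tag{3}$$
For $h_{ab}=a$ we have $\chi=p_0p_1(1-\gamma)$. For the indicator of $01$ or of $10$ we have $\chi\le0$. Hence
$$E(e_{10}+e_{11})^2\le\frac1{2n\gamma},\qquad Ee_c^2\le\frac{\alpha_c(1-\alpha_c)}n\quad(c=01,10).\tag{4}$$

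We also need a martingale representation. With $\bar h=\sum_c\alpha_ch_c$, put
$$\eta_{ab}=h_{ab}-\bar h+(h_{b\cdot}-h_{a\cdot})/\gamma.\tag{5}$$
Then $\sum_bQ_{ab}\eta_{ab}=0$, and $n\sum_ce_ch_c$ differs from the martingale $\sum_i\eta_{C_i}$ by at most $1/\gamma$. Thus $\sigma^2=\sum_c\alpha_c\eta_c^2$. By Azuma's inequality, $Ee_c^4=O(n^{-2})$ when $\gamma$ is bounded away from zero.

Take $w=1$, and let $D_i=(\delta_{X_i}-\mu_i)(U_i)$ and $S=\sum_iD_i$. Then
$$\widehat M^{\rm GT}-M_0=\frac Sn+\sum_ce_cq_c(U)+\frac1n\sum_i\mu_i(U_i\setminus U).\tag{6}$$
The sets $U_i\setminus U$ are disjoint and $\mu_i\le\sum_cq_c$, so the last term lies in $[0,4/n]$.

**Lemma 3.** *With $m_i=E[\mu_i(U_i)\mid Z]$, we have $E[S\mid Z]=0$ and $E[S^2\mid Z]\le\sum_i\Phi_1(m_i)+8$.*

**Lemma 4.** *If $n\to\infty$ while $\gamma$ and $\alpha_c$ stay bounded away from zero, then $\operatorname{Var}q_c(U)\to0$.*

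Both lemmas are proved in Appendix A.

**Part 1.** Since $\sum_ce_c=0$ and $0\le q_c(U)\le1$, the second term of (6) has modulus at most $|e_{10}+e_{11}|+|e_{01}|+|e_{10}|$. By (4) and Lemma 3,
$$\|\widehat M^{\rm GT}-M_0\|_2\le\frac{\sqrt{n\kappa(1)+8}}n+\frac1{\sqrt{2n\beta}}+\frac1{\sqrt n}+\frac4n\le\frac1{\sqrt{2n\beta}}+\frac8{\sqrt n}.$$

**Parts 2 and 3.** By passing to subsequences, assume $\beta\to\beta_0$. If $\beta_0=0$, Part 1 and (2) give the upper bounds.

Otherwise, take any sequence of chains in the classes. Pass to a subsequence on which $Q\to Q^*$ and $Eq_c(U)\to h_c$ for each $c$. We claim that
$$nE\big[e_c^2(q_c(U)-h_c)^2\big]\to0.$$
If $\alpha_c\to0$, this follows from (3) applied to the indicator of $c$, because a lag-one covariance is at most the variance. Otherwise it follows from Lemma 4, the fourth-moment bound and Cauchy–Schwarz.

We may therefore replace $q_c(U)$ by $h_c$ in (6). As $S$ is orthogonal to functions of $Z$,
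$$nE(\widehat M^{\rm GT}-M_0)^2=ES^2/n+\sigma^2(Q^*,h)+o(1).$$
Lemma 3 and concavity give $ES^2/n\le\sum_c\alpha_c\Phi_1(\bar m_c)+8/n$, where
$$\alpha_c\bar m_c=\frac1nE\sum_{i:C_i=c}q_c(U_i)=E[\hat\alpha_cq_c(U)]+O(1/n)=\alpha_ch_c+o(1).$$
So the upper limit of $n$ times the risk is at most $K_2(\beta_0)$. ∎

## 6 Proof of Theorem 2, Upper bound

In this section and Appendix B, implied constants are universal, $\varepsilon_0$ is sufficiently small, and functions on $\mathcal X$ are viewed in $L^2(\pi)$. Put
$$L=w/\varepsilon,\qquad\ell=L\beta,\qquad\theta=1-1/L,\qquad\tilde n=\frac{n-11w}{1+2/\ell}.$$
The definition of $\varepsilon$ gives
$$\frac1\ell\le\varepsilon,\qquad\frac Ln=\Big(\frac\varepsilon\ell\Big)^4,\qquad\frac{L^2}n\le\frac{L^{5/4}}{n^{1/4}}=\frac w\ell=\frac\varepsilon\beta.\tag{7}$$
Consequently $\tilde n=n(1-O(1/\ell))$ and $\theta^{-2w}=1+O(\varepsilon)$.

Let $G=\sum_{k\ge0}\theta^kP^k$ and $g_{xy}=G_{xy}/\pi_y$. The Green kernel $g$ is symmetric, nonnegative and positive definite, and $\sum_y\pi_yg_{xy}=L$. Let $T_A\ge0$ be the number of steps needed to reach the set $A$. Define
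$$a_{xy}=E_x\theta^{T_y}=\frac{g_{xy}}{g_{yy}},\qquad\rho_{xy}=\sqrt{a_{xy}a_{yx}},\qquad H_{xy}=a_{xy}(2-a_{xy}),\qquad t_A=\frac{\tilde n}LE_\pi\theta^{T_A}.$$
We write $t_x$ and $t_{xy}$ when $A=\{x\}$ and $A=\{x,y\}$, and put $h_x=e^{-t_x}$.

Take a Poisson number, with mean $\tilde n/L$, of independent stationary paths, each continuing after every sample with probability $\theta$. This is the finitary interlacement construction of [10]. The set $\widetilde U$ missed by all these paths satisfies $\Pr(A\subseteq\widetilde U)=e^{-t_A}$. The next two lemmas let us compare it with the sets missed by the sample.

**Lemma 5.** *Consider at most five intervals in $[n]$ at mutual distances at least $w$, with union $J_0$. Let $\Psi$ be a product of at most four indicators $I(\xi\in X_J)$ or $I(\xi\notin X_J)$. In each, $J\subseteq J_0$, and $\xi$ is a fixed symbol or a sample indexed by $J_0$. Replacing the segments on these intervals by independent stationary segments changes $E\Psi$ by $O(n^{-2})$.*

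**Lemma 6.** *Let $V$ be the set missed by at most three independent stationary segments of total length between $n-8w$ and $n$. For every nonempty $A\subseteq\mathcal X$,*
$$e^{-t_A}-O(1/\ell)\le\Pr(A\subseteq V)\le e^{-t_A}.$$

Let $\Pi=\mathbf 1\pi$ and
$$\Gamma=\sum_{k\in\mathbb Z}\theta^{|k|}(P^{|k|}-\Pi)=2G-I-(2L-1)\Pi.$$
By the spectral theorem, $0\preceq\Gamma\preceq(2/\beta-1)(I-\Pi)$. Put
$$\Sigma_1=E\langle1_{\widetilde U},\Gamma1_{\widetilde U}\rangle,\qquad\Sigma_2=\tilde n\sum_{x,y}\pi_x\pi_yH_{xy}H_{yx}e^{-t_{xy}}.$$

**Lemma 7.** *With $D_i=(\delta_{X_i}-\pi)(U_i)$,*
$$\frac1nE\Big(\sum_iD_i\Big)^2\le(1+O(\varepsilon))(\Sigma_1+\Sigma_2)+O(\varepsilon/\beta).$$

Lemmas 5–7 are proved in Appendix B. The sharp constant comes from the following two lemmas, in which
$$f_x=\sqrt{\Phi_0(h_x)}\le1,\qquad k(\rho)=\frac{3\rho}{1+\rho+\rho^2}.$$

**Lemma 8.** *For all $x,y$,*
$$2g_{xy}(e^{-t_{xy}}-h_xh_y)+\tilde nH_{xy}H_{yx}e^{-t_{xy}}\le g_{xy}\,k(\rho_{xy})f_xf_y .$$

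*Proof.* Decomposing at the first visit to $A$ gives $\sum_{z\in A}E_\pi[\theta^{T_A};\text{ first visit is at }z]\,g_{zy}=L$ for $y\in A$. Hence $t_A=\tilde n\,\mathbf 1^\top(g|_{A\times A})^{-1}\mathbf 1$.

Write $\rho=\rho_{xy}$, $u=\sqrt{t_xt_y}$, $\omega=2\rho/(1+\rho)$ and $v=\rho(2-\rho)^2$. Then $t_x=\tilde n/g_{xx}$, so $\tilde n\rho=g_{xy}u$. For $x\ne y$,
$$t_x+t_y-t_{xy}=\frac{2\rho u-\rho^2(t_x+t_y)}{1-\rho^2}\le\omega u.$$
The outer inequality also holds for $x=y$. Since $a_{xy}+a_{yx}\ge2\rho$, we have $\tilde nH_{xy}H_{yx}\le g_{xy}uv$. The left side of the lemma is therefore at most $g_{xy}h_xh_y$ times
$$2(e^{\omega u}-1)+uve^{\omega u}.\tag{8}$$

With $k=k(\rho)$, we have $\omega\le k\le1$ and
$$3k-2\omega-v=\frac{\rho(1-\rho)^2(1+3\rho-\rho^3)}{(1+\rho)(1+\rho+\rho^2)}\ge0.$$
Replace $v$ by $3k-2\omega$ in (8). For fixed $k$, the result has derivative $u^2(3k-2\omega)e^{\omega u}\ge0$ in $\omega\in[0,k]$. So (8) is at most $\Lambda(ku)$, where $\Lambda(u)=2(e^u-1)+ue^u$.

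The power series of $\Lambda$ has nonnegative coefficients and no constant term. Using Cauchy–Schwarz in the second step,
$$\Lambda(ku)\le k\Lambda(u)\le k\sqrt{\Lambda(t_x)\Lambda(t_y)}.$$
Finally, $h_x^2\Lambda(t_x)=f_x^2$. ∎

**Lemma 9.** $\displaystyle\sum_{x,y}\pi_x\pi_y\,g_{xy}\,k(\rho_{xy})f_xf_y\le\frac{\|f\|^2+O(\varepsilon)}\beta.$

*Proof.* We dominate $k(\rho_{xy})$ entrywise by a correlation matrix, using the argument of Cassels' inequality [11]. We then use Schur's argument for bounding entrywise products.

Put $u_x(z)=g_{xz}^{3/4}$. The strong Markov property gives $g_{xz}\ge a_{xy}g_{yz}$. Hence
$$\langle u_x-a_{xy}^{3/4}u_y,\ u_y-a_{yx}^{3/4}u_x\rangle\ge0.$$
Writing $\rho=\rho_{xy}=e^{-d}$, we obtain
$$\frac{\langle u_x,u_y\rangle}{\|u_x\|\|u_y\|}\overset{(a)}\ge\frac{2\rho^{3/4}}{1+\rho^{3/2}}=\frac1{\cosh(3d/4)}\overset{(b)}\ge\frac3{1+2\cosh d}=k(\rho).\tag{9}$$
Step (a) expands the preceding inner product and applies the arithmetic-geometric mean inequality. Step (b) uses $\cosh(3d/4)-1\le\frac9{16}(\cosh d-1)\le\frac23(\cosh d-1)$. When $\rho=0$, the outer inequality is trivial.

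Let $B=L^{5/4}n^{1/4}$ and $\mathcal S=\{x:\|u_x\|^2\ge B\}$. Put $\varphi_z(x)=I(x\in\mathcal S)f_xu_x(z)/\|u_x\|$. By (9), the pairs in $\mathcal S\times\mathcal S$ contribute at most
$$\sum_z\pi_z\langle\varphi_z,G\varphi_z\rangle\overset{(c)}\le\sum_z\pi_z\Big[\frac{\|\varphi_z\|^2}\beta+L(\pi\varphi_z)^2\Big]\overset{(d)}\le\frac{\|f\|^2}\beta+\frac{L^{5/2}}B.$$
Step (c) is the spectral gap assumption. Step (d) uses $\sum_x\pi_xg_{xz}^{3/4}\le L^{3/4}$, which is Jensen's inequality.

For the other pairs, use $k(\rho_{xy})\le3\sqrt{\rho_{xy}}=3(g_{xy}/\tilde n)^{1/2}(t_xt_y)^{1/4}$. The numbers $t_x^{1/4}f_x$ are bounded by a universal constant. By symmetry, these pairs contribute at most
$$O(n^{-1/2})\sum_{x\notin\mathcal S}\pi_x\|u_x\|^2=O(Bn^{-1/2}).$$
Both error terms are $O(\varepsilon/\beta)$ by (7). ∎

We now complete the proof. Split $1_{\widetilde U}$ into its mean $h$ and its centered part, and drop the nonpositive contribution of $-(2L-1)\Pi$ to the latter. This gives
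$$\Sigma_1\le\Big(\frac2\beta-1\Big)\operatorname{Var}_\pi(h)-\pi[h(1-h)]+2\sum_{x,y}\pi_x\pi_yg_{xy}(e^{-t_{xy}}-h_xh_y).$$
With $m=\pi h$, Lemmas 8 and 9 yield
$$\begin{aligned}\beta(\Sigma_1+\Sigma_2)&\le(2-\beta)\big(\operatorname{Var}_\pi(h)+\pi[h(1-h)]\big)+\pi[-h\ln h]+O(\varepsilon)\\&\le\Phi_\beta(m)+O(\varepsilon).\end{aligned}$$
By Lemma 7, $E(\frac1n\sum_iD_i)^2\le(\kappa(\beta)+O(\varepsilon))/(n\beta)$. Finally,
$$\widehat M^{(w)}-M_0=\frac1n\sum_iD_i+\frac1n\sum_i\pi(U_i\setminus U).$$
An observed symbol belongs to fewer than $2w$ of the sets $U_i$. So the last term lies in $[0,2w/n]$, and $w/n\le\varepsilon/\sqrt{n\beta}$ by (7). Minkowski's inequality proves Part 1. ∎

## 7 Proof of Theorems 1 and 2, Lower bounds

Suppose that each $\vartheta\in\mathbb R^d$ specifies, for all large $n$, a joint law of data and a real target $Y_n$. Call the problem *regular with variance $a^2+|b|^2$* if the following hold.

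- **(i)** Under $\vartheta=0$, the log-likelihood ratio of the data at each $\vartheta$ is $\vartheta\cdot\Delta_n-|\vartheta|^2/2+o_P(1)$, where $\Delta_n\Rightarrow N(0,I_d)$.
- **(ii)** Under each $\vartheta$, $Y_n=A_n+b\cdot\vartheta+\Xi_n+o_P(1)$. Here $A_n$ is a statistic not depending on $\vartheta$, and the conditional law of $\Xi_n$ given the data converges weakly, in probability, to $N(0,a^2)$.

**Lemma 10.** *In a regular problem with variance $v$, any randomized statistics $\widehat Y_n$ satisfy*
$$\sup_{B>0}\ \sup_{\Theta\text{ finite}}\ \liminf_n\ \max_{\vartheta\in\Theta}E_\vartheta\min\{(\widehat Y_n-Y_n)^2,B\}\ge v.$$

*Proof.* Let $N$ be standard normal. We use the Hájek–Le Cam local asymptotic minimax theorem [12, Theorem 3.11.5]. Under (i), for any statistics $T_n$ and any bounded continuous even loss $l\ge0$ that is nondecreasing on $[0,\infty)$, it states that
$$\sup_{\Theta\text{ finite}}\liminf_n\max_{\vartheta\in\Theta}E_\vartheta\, l(T_n-b\cdot\vartheta)\ge E\,l(|b|N).$$
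The loss $l(u)=E\min\{(u-aN)^2,B\}$ has these properties, by Anderson's lemma. By (ii), the expectation in the lemma equals $E_\vartheta\, l(\widehat Y_n-A_n-b\cdot\vartheta)+o(1)$. The resulting bound is $E\min\{vN^2,B\}$, which tends to $v$ as $B\to\infty$. ∎

Since the loss is truncated, we may ignore events of vanishing probability. Revealing extra data can only lower the risk. The alphabets below have $O_P(n)$ symbols, and we give them distinct uniformly random labels from $[n^2]$. The labels of the observed symbols are then only auxiliary randomization.

A *sticky chain* has t.p.m. $P_{xy}=(1-r_x)I(x=y)+r_xq_y$. It is reversible, with $\pi_x\propto q_x/r_x$.

**Lemma 11.** *Fix $m\in(0,1)$, $r_0\in(0,1]$ and $\epsilon>0$, and let $s_0\to\infty$. There are priors, indexed by $\vartheta\in\mathbb R$, on sticky chains with $r_x\in[r_0,\min\{1,r_0+\epsilon\}]$ and $O_P(s_0)$ symbols. For the trajectory started from $q$, there are data $\mathcal D$ satisfying (i), with the following properties.*

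*Let $n'=s_0+O_P(\sqrt{s_0})$ be independent of this construction, and let $M$ be the missing stationary mass after $n'$ samples.*

1. *With probability tending to one, $\mathcal D$ determines the first $n'$ samples up to labels.*
2. *The target $\sqrt{s_0}M$ satisfies (ii), with $A_n$ a function of $(\mathcal D,n')$ and $\Xi_n$ not depending on $n'$.*
3. *$M$ converges in probability to a constant $m_\epsilon$.*

*As $\epsilon\to0$, $m_\epsilon\to m$ and the variance $a^2+b^2$ tends to $\Phi_{r_0}(m)/r_0$.*

The proof is in Appendix C. In both arguments below, we pass to a subsequence on which $\beta\to\beta_0$.

### 7.1 Reversible chains

Fix $\delta>0$, and put $r_0=\min\{1,\beta_0+\delta\}$ and $\tau=\beta/r_0$. For large $n$, $\tau\le1$. Draw $P$ as in Lemma 11, with $s_0=n\tau$.

On $L^2(\pi)$, $P$ is a positive rank-one perturbation of a diagonal operator with entries in $[0,1-r_0]$. By interlacing, its eigenvalues other than 1 lie in that interval. Hence $(1-\tau)I+\tau P$ belongs to $\mathcal P^{\rm rev}_\beta$, and it has the same stationary distribution as $P$.

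Its first $n$ samples are obtained by repeating, according to independent coin flips, the first $n'=1+\operatorname{Bin}(n-1,\tau)$ samples of $P$. Reveal these flips together with $\mathcal D$.

Since $\pi_x\ge q_x\,r_0/(r_0+\epsilon)$, the risk from a stationary start is at least $r_0/(r_0+\epsilon)$ times the risk from the start $q$. Apply Lemmas 10 and 11, and let $\epsilon\to0$. We get
$$\liminf n\beta R_n^*(\mathcal P_\beta^{\rm rev})\ge\Phi_{r_0}(m).$$
Maximizing over $m$ and letting $\delta\to0$ proves Part 2 of Theorem 2. ∎

### 7.2 Rank-2 chains

We first describe a perturbation of the hidden chain. Given $Q$ and $h$ with $\sigma=\sigma(Q,h)>0$, use (5) to define
$$Q^\vartheta_{ab}=Q_{ab}\Big(1+\frac{\vartheta\eta_{ab}}{\sigma\sqrt n}\Big).\tag{10}$$
Suppose that $\max_c|\eta_c|/(\sigma\sqrt n)\to0$, and that $\hat\alpha_c/\alpha_c\to1$ in probability under $Q$. Then $\sum_i\eta_{C_i}^2/(n\sigma^2)\to1$, and $p_a^\vartheta/p_a\to1$. A Taylor expansion and the martingale central limit theorem show that $Z_1,\ldots,Z_{n+1}$ satisfies (i). Moreover,
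$$\sum_c(\alpha_c^\vartheta-\alpha_c)h_c=\sum_c\alpha_c^\vartheta\eta_c=\frac{\vartheta}{\sigma\sqrt n}\sum_{a,b}p_a^\vartheta Q_{ab}\eta_{ab}^2=\frac{\vartheta\sigma}{\sqrt n}(1+o(1)).\tag{11}$$

**The case $0<\beta_0<2$.** Choose a near-maximizer in (1) at $\beta_0$ with $h\in(0,1)^4$, all entries of $Q$ positive, $\gamma>\beta_0$ and $\gamma\ne1$.

For each $c$, take an independent population from Lemma 11 with $r_0=1$, $m=h_c$, $s_0=n\alpha_c$ and parameter $\vartheta_c$. These are i.i.d. sources $q_c$, which we place on disjoint alphabets. Let $h_c^\epsilon$ be their limiting missing masses. Draw $Z$ independently from (10), formed with $h^\epsilon$ and a fifth parameter $\vartheta$. If $\sigma(Q,h^\epsilon)=0$, leave $Q$ unperturbed and omit this parameter.

Let $X_i$ be the next unused sample of source $C_i$. Given the sources, $X$ is a stationary rank-2 chain. From a symbol of source $ab$, it moves to a symbol $y$ of source $bd$ with probability $Q^\vartheta_{bd}q_{bd}(y)$. Its gap is that of $Q^\vartheta$, so it lies in $\mathcal P_{2,\ge\beta}$ for large $n$.

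Reveal $Z$ and the four data sets. If $M_c$ is the missing mass of source $c$ after $n\hat\alpha_c$ draws, then (11) gives
$$\sqrt nM_0=\sqrt n\sum_c\alpha_c^\vartheta M_c=\sum_c\sqrt{\alpha_c}\,\big(\sqrt{n\alpha_c}\,M_c\big)+\vartheta\,\sigma(Q,h^\epsilon)+o_P(1).$$
By independence, this is a regular problem. Its variance tends to $\sigma^2(Q,h)+\sum_c\alpha_c\Phi_1(h_c)$ as $\epsilon\to0$. Lemma 10 gives $\liminf nR_n^*(\mathcal P_{2,\ge\beta})\ge K_2(\beta_0)$.

**The case $\beta_0=2$.** In (1) we must have $Q_{01}=Q_{10}=1$, and then $\sigma=0$. The same argument applies with only the sources $01$ and $10$, and with $Q$ unperturbed.

**The case $\beta_0=0$.** We use the family of chains from the lower bound of [5]. State $0$ emits one fixed symbol, and state $1$ emits uniformly from $n^2$ other symbols. Take $Q_{01}=Q_{10}=\beta/2$ and $h_{ab}=a$. Then
$$\sigma^2=\frac{2-\beta}{4\beta},\qquad\eta_{ab}=a-\frac12+\frac{b-a}\beta.$$
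Since $\eta_{01}=-\eta_{10}$, the perturbation (10) keeps the gap exactly equal to $\beta$. The conditions stated after (10) follow from $n\beta\to\infty$ and (4).

With probability tending to one, state $0$ is visited, and then $M_0=p_1^\vartheta+O(1/n)$. By (11), $\sqrt n(M_0-\frac12)/\sigma=\vartheta+o_P(1)$. Lemma 10 gives $R_n^*(\mathcal P_{2,\beta})\ge(1-o(1))/(2n\beta)$. Together with (2), this completes the proof of Theorem 1. ∎

## Appendix A

### A.1 Proof of Lemma 3

Condition on $Z$ throughout. Since $X_i$ is independent of $U_i$, we have $ED_i=0$ and $ED_i^2\le m_i(1-m_i)$.

For $i\ne j$, let $V=V_{ij}$ be the set missed by the samples other than $X_i$ and $X_j$. Put $D_i'=(\delta_{X_i}-\mu_i)(V)$, and define $D_j'$ likewise. Each of $D_iD_j'$, $D_i'D_j$ and $D_i'D_j'$ has mean zero. Also $D_i'-D_i=(\delta_{X_i}-\mu_i)(V\cap\{X_j\})$. Therefore
$$\begin{aligned}ED_iD_j&=E(D_i'-D_i)(D_j'-D_j)\\&=E\Big[\sum_V\mu_i\mu_j(1-\mu_i-\mu_j)+\Big(\sum_V\mu_i\mu_j\Big)^2\Big]\le E\sum_V\mu_i\mu_j,\end{aligned}$$
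because $(\sum_V\mu_i\mu_j)^2\le\sum_V\mu_i\mu_j^2$.

Let $b_i(x)=\Pr(x\in U_i)=\prod_{j\ne i}(1-\mu_j(x))$. Then $\Pr(x\in V_{ij})=b_i(x)+\mu_j(x)\Pr(x\in V_{ij})$ and $\sum_{j\ne i}\mu_j(x)\le-\ln b_i(x)$. With $\bar q=\sum_cq_c$, it follows that
$$\sum_{i\ne j}ED_iD_j\le\sum_i\mu_i[-b_i\ln b_i]+\sum_x\bar q(x)\sum_{i\ne j}\mu_i(x)\mu_j(x)\Pr(x\in V_{ij}).$$
By Jensen's inequality, the first sum is at most $\sum_i(-m_i\ln m_i)$. The inner sum in the second term is twice the probability that $x$ occurs exactly twice. Since $\bar q$ has mass 4, that term is at most 8. ∎

### A.2 Proof of Lemma 4

Read the samples from four independent i.i.d. sequences with laws $q_d$, $d\in\{0,1\}^2$. Let $U'$ be the set missed by the first $n_d=\max\{0,\lfloor n\alpha_d-n^{2/3}\rfloor\}$ entries of each sequence $d$. The events $\{x\in U'\}$ are pairwise negatively correlated, so
$$\operatorname{Var}q_c(U')\le E\sum_{x\in U'}q_c(x)^2\le\sum_xq_c(x)^2(1-q_c(x))^{n_c}=O(1/n).$$
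By (3), with probability tending to one, $U\subseteq U'$ and $|U'\setminus U|\le4n^{2/3}+4$. Cauchy–Schwarz then gives $q_c(U'\setminus U)=O_P(n^{-1/6})$. Thus the bounded variable $q_c(U)-Eq_c(U')$ tends to zero in probability. ∎

## Appendix B

### B.1 Proof of Lemma 5

Fix a gap between consecutive intervals. Say that a random variable has *size at most $B$* if it is a Euclidean inner product $F\cdot F'$, where $F$ depends on the segments to the left, $F'$ depends on those to the right, and $\sup|F|\sup|F'|\le B$. Direct sums and tensor products show that size is subadditive and submultiplicative.

The indicator that a symbol determined on one side occurs in given positions on the other side has size at most $\sqrt n$. Indeed, it pairs a coordinate vector with the indicator vector of at most $n$ symbols. Hence each factor of $\Psi$ has size at most $2+\sqrt n$, and $\Psi$ has size $O(n^2)$.

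The Markov property and $\|P^j-\Pi\|\le(1-\beta)^j$ give, for each coordinate,
$$|\operatorname{Cov}(F_k,F_k')|\le(1-\beta)^w\|F_k\|_2\|F_k'\|_2.$$
Sum over $k$, using Cauchy–Schwarz and $(1-\beta)^w\le n^{-4}$. Making the two sides independent thus changes $E\Psi$ by $O(n^{-2})$. The process remains Markov with marginals $\pi$, so we can repeat this at every gap. ∎

### B.2 Proof of Lemma 6

We follow the spectral approach to hitting times of Aldous and Brown [13]. Let $1-\lambda$ be the Perron eigenvalue of $P$ restricted to $\mathcal X\setminus A$. Let $\varphi$ be a corresponding unit eigenvector, extended by zero. The gap gives
$$\lambda=\langle\varphi,(I-P)\varphi\rangle\ge\beta\big(1-(\pi\varphi)^2\big).$$
In the spectral expansion of $\Pr_\pi(T_A\ge j)$, the weights are nonnegative and sum to at most 1. The Perron eigenvalue has weight $(\pi\varphi)^2\ge1-\lambda/\beta$, and all other eigenvalues have modulus at most $1-\lambda$. Hence, for $j\ge1$,
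$$(1-2\lambda/\beta)(1-\lambda)^{j-1}\le\Pr\nolimits_\pi(T_A\ge j)\le(1-\lambda)^{j-1}.\tag{12}$$
For $A=\mathcal X$, this holds with $\lambda=1$.

Summing (12) against $(1-\theta)\theta^{j-1}$ gives $1-E_\pi\theta^{T_A}=(1-z)/(1+(L-1)\lambda)$ for some $z\in[0,2\lambda/\beta]$. Therefore
$$\frac{\tilde n\theta\lambda}{1+L\lambda}\le t_A\le(n-11w)\lambda.\tag{13}$$
Multiplying (12) over the segments gives
$$e^{-n\lambda}-O\Big(\frac1{n\beta}\Big)\le\Big(1-\frac{6\lambda}\beta\Big)(1-\lambda)^n\le\Pr(A\subseteq V)\le e^{-(n-11w)\lambda}\le e^{-t_A}.$$

It remains to bound $e^{-t_A}-e^{-n\lambda}$. If $\lambda\le1/L$, then (13) gives $t_A\ge n\lambda/4$ and $n\lambda-t_A=n\lambda\,O(1/\ell+L\lambda)$. The difference is then $O(1/\ell+L/n)$. If $\lambda>1/L$, then $t_A\ge n/(4L)$, so $e^{-t_A}\le4L/n$. By (7), all these errors are $O(1/\ell)$. ∎

### B.3 Proof of Lemma 7

As in [7, 8], we compare $D_i$ and $D_j$ after deleting both windows.

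**Near pairs.** Let $0\le j-i<4w$, and let $V$ be the set missed by the positions outside $(i-w,j+w)$. Put $D_i'=(\delta_{X_i}-\pi)(V)$, and define $D_j'$ likewise. Since $U_i\subseteq V$,
$$E|D_i-D_i'|\le\Pr(X_i\in V)-\Pr(X_i\in U_i)+E\pi(V)-E\pi(U_i).$$
By Lemmas 5 and 6, each of the four terms equals $\pi h+O(1/\ell)$. So $E|D_i-D_i'|=O(1/\ell)$, and likewise for $j$. Applying the same lemmas to $ED_i'D_j'$ gives $ED_iD_j=c_{j-i}+O(1/\ell)$, where
$$c_k=\sum_{x,y}\pi_x(P^k_{xy}-\pi_y)e^{-t_{xy}}=E\langle1_{\widetilde U},(P^k-\Pi)1_{\widetilde U}\rangle.$$
We have $|c_k|\le(1-\beta)^k$, $1-\theta^k\le k/L$ and $\Sigma_1=\sum_{k\in\mathbb Z}\theta^{|k|}c_{|k|}$. Hence
$$\frac1n\sum_{|i-j|<4w}ED_iD_j=\Sigma_1+O\Big(\frac w\ell+\frac1{L\beta^2}\Big)=\Sigma_1+O(\varepsilon/\beta).\tag{14}$$

**Far pairs.** Let $|i-j|\ge4w$. Now let $V$ be the set missed outside $W_i\cup W_j$, and define $D_i'$ and $D_j'$ with this $V$. By Lemma 5, each of $D_iD_j'$, $D_i'D_j$ and $D_i'D_j'$ has mean $O(n^{-2})$. For example, the first has mean zero once $X_i$ is made independent of the samples outside $W_i$. Thus
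$$ED_iD_j=E\big[(\delta_{X_i}-\pi)(V\cap X_{W_j})\,(\delta_{X_j}-\pi)(V\cap X_{W_i})\big]+O(n^{-2}).$$
Expand the product and drop its two nonpositive terms. Then enlarge $V$ to the set $V'$ missed by the positions at distance at least $2w$ from both $i$ and $j$. The expectation on the right is at most
$$\Pr\big(X_i\in V'\cap X_{W_j},\ X_j\in V'\cap X_{W_i}\big)+E\big[\pi(V'\cap X_{W_j})\,\pi(V'\cap X_{W_i})\big].\tag{15}$$
At a cost of $O(n^{-2})$, Lemma 5 makes the two windows and the segments defining $V'$ independent. Lemma 6 then gives $\Pr(x,y\in V')\le e^{-t_{xy}}$.

Given $X_i=x$, reversibility makes the forward and backward paths independent copies of the chain started at $x$. Since $\Pr_x(T_y<w)\le\theta^{-w}a_{xy}$,
$$\Pr(y\in X_{W_i}\mid X_i=x)\le1-\big(1-\Pr\nolimits_x(T_y<w)\big)^2\le\theta^{-w}H_{xy}.$$
So the first term of (15) is at most $\theta^{-2w}\Sigma_2/\tilde n$.

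For the second term, use $\Pr(x\in X_{W_j})\le\theta^{-2w}Lt_x/\tilde n$ and $t_{xy}\ge(t_x+t_y)/2$. As $te^{-t/2}$ is bounded, this term is $O(L^2/n^2)$. By (7),
$$\frac1n\sum_{|i-j|\ge4w}ED_iD_j\le(1+O(\varepsilon))\Sigma_2+O(\varepsilon/\beta).$$
Adding (14) and using $\Sigma_1\ge0$ proves the lemma. ∎

## Appendix C

### C.1 Proof of Lemma 11

**Construction.** Give each symbol a type $(t,r)$ and a weight $\omega=t/r$. Put $t_0=-\ln m$. Let $\nu$ be the uniform measure on $[t_0,t_0+\epsilon]\times[r_0,\min\{1,r_0+\epsilon\}]$, scaled so that $\int\omega\,d\nu=1$. When $r_0=1$, this is a measure on a segment. Put $s=s_0+s_0^{2/3}$.

For a bounded function $\varphi$ chosen below, draw the types from a Poisson process with intensity $s(1+\vartheta\varphi/\sqrt s)\nu$. Each symbol has an independent Poisson clock of rate $t$. At each ring, it produces a run of copies of itself whose length is geometric with mean $1/r$. Concatenating the runs gives a sticky chain started from $q_x\propto t_x$, with $\pi_x\propto\omega_x$.

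Let $\mathcal D$ record all runs produced in clock time $[0,1]$, grouped by symbol. For each symbol, let $J$ be the number of these runs and $N$ their total length. Given the type, for $j\ge1$ and $k\ge0$,
$$\Pr(J=j,\,N=j+k)=e^{-t}\frac{(tr)^j}{j!}\binom{j+k-1}{j-1}(1-r)^k.\tag{16}$$
Given $(J,N)$, the remaining details of the runs have a law that does not depend on the type.

**Choice of $\varphi$.** Let $\mu$ be the joint measure of $(t,r,J,N)$ induced by $\nu$, and work in $L^2(\mu)$. Let $\mathcal H$ be the space of functions of $(J,N)$ that vanish at $J=0$. A bar denotes projection onto $\mathcal H$, that is, conditional expectation given $(J,N)$ on $\{J\ge1\}$.

The functions $\bar\varphi$, for bounded $\varphi(t,r)$, are dense in $\mathcal H$. Indeed, suppose $F\in\mathcal H$ is orthogonal to all of them. Then $E[F\mid t,r]=0$ almost everywhere, with absolute convergence. By (16), a power series in $(tr,1-r)$ vanishes on an open set, so $F=0$. When $r_0=1$, the same argument uses a series in $t$ alone.

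Put
$$m_\epsilon=\int\omega e^{-t}d\nu,\qquad\zeta=\omega\big(I(J=0)-m_\epsilon\big),\qquad\psi=N\big(I(J=1)-m_\epsilon\big).$$
Then $\int\zeta\,d\mu=0$, $\psi\in\mathcal H$, and $E[\psi\mid t,r]=E[\zeta\mid t,r]$. Hence
$$b:=\langle\varphi,\zeta-\bar\zeta\rangle=\langle\bar\varphi,\psi-\bar\zeta\rangle.$$
By density, we can choose $\varphi$ with $\|\bar\varphi\|=1$ and $b^2\ge\|\psi-\bar\zeta\|^2-\epsilon$. Put $a^2=\|\zeta-\bar\zeta\|^2$. By Pythagoras, $a^2+b^2$ is within $\epsilon$ of $\|\psi-\zeta\|^2$.

A run length has second moment $(2-r)/r^2$. As $\epsilon\to0$, it follows that $m_\epsilon\to m$ and
$$\|\psi-\zeta\|^2\to\frac{r_0}{t_0}\cdot\frac{t_0(2-r_0)m(1-m)+t_0^2m}{r_0^2}=\frac{\Phi_{r_0}(m)}{r_0}.$$

**Condition (i).** The observed symbols form a Poisson process. Its log-likelihood ratio is
$$\sum_x\ln\Big(1+\frac{\vartheta\bar\varphi_x}{\sqrt s}\Big)-\vartheta\sqrt s\int\bar\varphi\,d\mu.$$
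Since $\bar\varphi$ is bounded and has norm 1, a Taylor expansion and the central limit theorem give (i).

**Condition (ii).** Let $M'$ be the mass of the symbols with $J=0$. Under every fixed $\vartheta$, we have $\sum_x\omega_x=s+O_P(\sqrt s)$ and $\sum_x\zeta_x=O_P(\sqrt s)$. Hence
$$\sqrt s(M'-m_\epsilon)=s^{-1/2}\sum_x\bar\zeta_x+s^{-1/2}\sum_x(\zeta_x-\bar\zeta_x)+o_P(1).\tag{17}$$
The first term is a statistic. Given $\mathcal D$, the types of the observed symbols are independent, and the unobserved symbols form an independent Poisson process.

By Bayes' rule, the conditional mean of the second term of (17) is
$$\int_{J=0}(\sqrt s+\vartheta\varphi)\,\zeta\,d\mu+\frac\vartheta s\sum_{x:J_x\ge1}\frac{\big(\overline{\varphi(\zeta-\bar\zeta)}\big)_x}{1+\vartheta\bar\varphi_x/\sqrt s}.$$
By the law of large numbers, this equals $\sqrt s\int_{J=0}\zeta\,d\mu+b\vartheta+o_P(1)$. The conditional variance tends to $a^2$ in the same way. The summands are uniformly $O(s^{-1/2})$, so Lindeberg's theorem gives (ii) for $\sqrt sM'$.

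**Passing to $n'$ samples.** The recorded runs have total length $s+O_P(\sqrt s)$. With probability tending to one, this exceeds $n'$, and the excess is $O_P(s^{2/3})$.

Let $\mathcal L$ be the set of recorded symbols first seen after position $n'$. It is determined by $(\mathcal D,n')$ and has $O_P(s^{2/3})$ elements. Given $(\mathcal D,n')$, the sum $\sum_{\mathcal L}(\omega_x-\bar\omega_x)$ has variance $O(|\mathcal L|)$ and mean $O(|\mathcal L|/\sqrt s)$. Therefore
$$M-M'=\frac{\sum_{\mathcal L}\omega_x}{\sum_x\omega_x}=\frac1s\sum_{\mathcal L}\bar\omega_x+O_P(s^{-2/3}).$$
The first term on the right is a statistic tending to zero in probability, and the remainder is $o_P(s^{-1/2})$. Since $s_0/s\to1$, condition (ii) holds for $\sqrt{s_0}M$, and $M\to m_\epsilon$ in probability. ∎
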